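\documentclass[11pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\renewcommand\epsilon{\varepsilon}

\title{Random Vertices of Dual Bounding Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the theorem of Joswig, Kaluba, and Ruff on the mean of random vertices of a dual bounding body, with the original constants.
  The proof is self-contained and involves neither limits nor Gaussian approximation.
  Its main step is a single application of the divergence theorem.
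  The number of directions required comes out explicitly, and it does not depend on the target accuracy.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to explain, by elementary means, why a few linear programs suffice to locate the center of a spherical point cloud from a random outer description.
Given a finite set $X$ on the unit sphere $\Sph^{d-1}$ and a set $Y$ of $m$ random directions, that description is the \emph{dual bounding body} $D_Y(X)$.
This is the intersection of the supporting halfspaces of $P=\conv(X)$ whose outer normals lie in $Y$.
Maximizing a random linear function over $D_Y(X)$ yields a random vertex.
Joswig, Kaluba, and Ruff \cite[Theorem~2.4]{JKR} showed that, for $m$ large, the mean of $s$ such vertices has norm at most $\epsilon$, with probability at least $1-p$, as soon as
\begin{equation}\label{eq:samples}
  s \ > \ \frac{2}{\bigl(\epsilon-\sqrt{2h_0}\bigr)^2}\left(1+\frac2d\log\frac2p\right) \enspace .
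\end{equation}
Here $h_0$ is the Hausdorff distance between $P$ and the sphere, and $\epsilon>\sqrt{2h_0}$.
This theorem underlies their method for finding central points of random polytope descriptors.

The only earlier proof known to us is the one in \cite{JKR}, which builds on the appendix of Newman \cite{Newman}.
It estimates the circumradius of $D_Y(X)$ in terms of cap areas and the $\binom{m}{d}$ subsets of $Y$ of size $d$.
From this it deduces that each random vertex is close to its objective vector, with an error bound which tends to $\sqrt{2h_0}$ as $m\to\infty$.
The mean of the objective vectors, and thus the shape of \eqref{eq:samples}, is then handled by quoting \cite[Lemma~21]{Newman}, whose derivation passes through the central limit theorem.
Gaussian comparisons which are valid for each finite $s$ are known, too; see Baernstein and Culverhouse \cite{BC}, Nayar and Tkocz \cite{NT}, and Pinelis \cite{Pinelis}.
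They are sharper than what is needed here, and they take more work.

We keep the idea of comparing a vertex with its objective vector, which is due to \cite{Newman} and \cite[Lemma~2.3]{JKR}, and simplify in two places.
First, and most importantly, we do without Gaussians.
Computing the divergence of one vector field produces exactly the constants in \eqref{eq:samples}, for all $s$ and $d$ at once.
There is no induction, no moment formula, and no parameter to optimize.
Secondly, we shorten the objective vector by the factor $1-h_0$ before comparing.
This makes the error $\sqrt{2h_0}$ attainable for finite $m$.
So the passage to the limit disappears, and all we need from $Y$ is that it meets each cap of one fixed covering of the sphere.

The techniques have a history of their own.
Bounding exponential moments through integration by parts belongs to Stein's method; see Chatterjee \cite{Chatterjee} and Goldstein and I\c{s}lak \cite{GI}, as well as Arenas-Velilla and Joly \cite{AJ} for the related use of order comparisons.
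In that language, identity \eqref{eq:divergence} below says that the ball is the zero bias transform of the sphere; cf.\ Fathi, Goldstein, Reinert, and Saumard \cite[Example~3.3]{FGRS}.
Bounding a norm through a covering is standard; see Vershynin \cite[Chapter~4]{Vershynin}.
No result from these sources is assumed.

The text is organized as follows.
Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:directions} treats the mean of random directions.
The result of \cite{JKR} is proved in Section~\ref{sec:vertices}, as Theorem~\ref{thm:main}.
We end with a few comments on the scope of the argument.

\section{Directions, Vertices, and Means}
\label{sec:main}

\subsection{Dual bounding bodies and their random vertices}
\label{sec:setup}
For nonempty finite sets $X,Y\subset\Sph^{d-1}$ we write
\[
  D_Y(X) \ = \ \Bigl\{\, v\in\RR^d \Bigm| \langle v,y\rangle\leq\max_{x\in X}\langle x,y\rangle \text{ for all } y\in Y \,\Bigr\} \enspace .
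\]
This polyhedron contains $P=\conv(X)$.
We sample its vertices exactly as in the proof of \cite[Theorem~2.4]{JKR}.
That is, we draw $u_1,\dots,u_s\in\Sph^{d-1}$ independently and uniformly, and the $i$-th \emph{random vertex} $v_i$ is a vertex of $D_Y(X)$ which maximizes $\langle\,\cdot\,,u_i\rangle$.
The means of the $u_i$ and of the $v_i$ are denoted by $\bar u$ and $\bar v$.

The set $X$ enters only through a number $h_0>0$ with
\begin{equation}\label{eq:h0}
  \max_{x\in X}\,\langle x,u\rangle \ \geq \ 1-h_0 \qquad\text{for all } u\in\Sph^{d-1} \enspace .
\end{equation}
The Hausdorff distance $h_0=\dist_H(P,\Sph^{d-1})$ qualifies, whether it is measured from $P$ or from the boundary of $P$.
Indeed, each $u\in\Sph^{d-1}$ is then within distance $h_0$ of some $q\in P$, and $\langle q,u\rangle\geq 1-\|u-q\|$.

We put $h:=\min(h_0,1)$ and cover $\Sph^{d-1}$ by congruent caps of angular diameter $\arctan h$.
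By compactness finitely many suffice, and we let $N=N(d,h)$ be the least possible number.
(The Hausdorff distance can vanish only for $X=\Sph^0$.
In that case everything below holds with $h_0=0$ and $N=2$.)

\subsection{The mean of random directions}
\label{sec:directions}
We begin with the tail bound, which has the same constants as \cite[Lemma~21]{Newman}.

\begin{lmm}\label{lem:tail}
  For every $t>0$ we have $\PP\bigl(\|\bar u\|\geq t\bigr)\leq\exp\bigl(-\tfrac d4(st^2-2)\bigr)$.
\end{lmm}

\begin{proof}
  Let $w(x):=\frac d4\bigl(\frac1s\|x\|^2-2\bigr)$, and consider the vector field $F(x):=e^{w(x)}x$ on $\RR^d$.
  Its divergence
  \[
    g \ := \ \dv F \ = \ \bigl(d+\tfrac{d}{2s}\|x\|^2\bigr)\,e^{w} \ = \ (2d+2w)\,e^{w}
  \]
  is convex, being a power series in $\|x\|^2$ with nonnegative coefficients.

  Write a uniform point of the unit ball as $\rho u$, where $u$ is uniform on $\Sph^{d-1}$ and $\rho\in[0,1]$ is independent of $u$.
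  The area of the sphere is $d$ times the volume of the ball.
  So, for each $a\in\RR^d$, the divergence theorem gives the equality in
  \begin{equation}\label{eq:divergence}
    d\cdot\EE\langle u,F(a+u)\rangle \ = \ \EE\, g(a+\rho u) \ \leq \ \EE\, g(a+u) \enspace .
  \end{equation}
  The inequality holds because $g(a+\rho u)\leq\frac{1+\rho}{2}g(a+u)+\frac{1-\rho}{2}g(a-u)$, and $-u$ is distributed like $u$.

  Now let $S:=u_1+\dots+u_s$ and $W:=w(S)=\frac d4(s\|\bar u\|^2-2)$.
  We apply \eqref{eq:divergence} with $u=u_i$ and $a=S-u_i$, which are independent, and average over $i$:
  \[
    \EE\bigl[(2d+4W)e^W\bigr] \ = \ \tfrac ds\,\EE\langle S,F(S)\rangle \ \leq \ \EE\, g(S) \ = \ \EE\bigl[(2d+2W)e^W\bigr] \enspace .
  \]
  All these random variables are bounded, so $\EE[We^W]\leq0$.
  From $1-W\leq e^{-W}$ we get $e^W\leq 1+We^W$, and hence $\EE\, e^W\leq1$.
  The claim is Markov's inequality for $e^W$.
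\end{proof}

\subsection{The mean of random vertices}
\label{sec:vertices}
The next statement holds for each fixed $X$.
In particular, it applies to every outcome of a uniform sample from the sphere, with $h_0=\dist_H(P,\Sph^{d-1})$.
That case is \cite[Theorem~2.4]{JKR}.

\begin{thm}\label{thm:main}
  Let $X\subset\Sph^{d-1}$ and $h_0$ satisfy \eqref{eq:h0}, and let $0<p<1$.
  Let $Y$ consist of $m\geq N\log(2N/p)$ independent uniform directions.
  Suppose that $\epsilon>\sqrt{2h_0}$ and that $s$ satisfies \eqref{eq:samples}.
  Then, with probability at least $1-p$, the polyhedron $D_Y(X)$ is a polytope and the mean of $s$ random vertices satisfies $\|\bar v\|\leq\epsilon$.
\end{thm}

\begin{proof}
  The $N$ caps are congruent and cover the sphere, so each has probability at least $1/N$.
  Thus the probability that $Y$ misses one of them is at most $Ne^{-m/N}\leq p/2$.
  By Lemma~\ref{lem:tail} and \eqref{eq:samples}, the probability of $\|\bar u\|\geq\epsilon-\sqrt{2h_0}$ is at most $p/2$, too.
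  Assume that neither event occurs.

  Each nonzero $v\in D_Y(X)$ makes an angle of at most $\arctan h$ with some $y\in Y$, whence
  \[
    \frac{\|v\|}{\sqrt{1+h^2}} \ \leq \ \langle v,y\rangle \ \leq \ \max_{x\in X}\,\langle x,y\rangle \ \leq \ 1 \enspace .
  \]
  In particular, $D_Y(X)$ is a polytope.
  As it contains $X$, we have $\langle v_i,u_i\rangle\geq1-h_0$ by \eqref{eq:h0}.
  The number $r:=1-h\in[0,1]$ equals $1-h_0$ or $0$, so $r\langle v_i,u_i\rangle\geq r^2$.
  Therefore
  \[
    \|v_i-ru_i\|^2 \ \leq \ \|v_i\|^2-r^2 \ \leq \ (1+h^2)-(1-h)^2 \ = \ 2h \ \leq \ 2h_0 \enspace .
  \]
  Averaging over $i$ gives $\|\bar v\|\leq r\|\bar u\|+\sqrt{2h_0}\leq\epsilon$.
\end{proof}

\begin{rem}
  The threshold for $m$ involves neither $\epsilon$ nor $s$.
  It can also be chosen before $X$ is drawn, knowing only $n=|X|$.
  Indeed, fix $d\geq2$.
  Condition \eqref{eq:h0} says that $n$ caps of height $h_0$ cover the sphere, which forces $h=\Omega(n^{-2/(d-1)})$.
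  The usual volume estimate for coverings then yields $N=O(h^{1-d})=O(n^2)$.
\end{rem}

For the algorithmic application the sphere has an unknown center.
Since \eqref{eq:h0} allows for overestimating $h_0$, the numbers of points and directions may grow independently.

\begin{crl}\label{cor:center}
  Let $0<\epsilon,p<1$, and let $X$ consist of $n$ independent uniform points on $c+\Sph^{d-1}$.
  Let $Y$ consist of $m$ uniform directions, independent of each other and of $X$.
  Suppose that $m$ and $n$ exceed a suitable constant depending on $d$, $\epsilon$, and $p$ only.
  Then, for any $s>\frac{8}{\epsilon^2}\bigl(1+\frac2d\log\frac4p\bigr)$, solving $s$ linear programs over $D_Y(X)$ recovers $c$ up to an error of $\epsilon$, with probability at least $1-p$.
\end{crl}

\begin{proof}
  The formula for $D_Y(X)$ commutes with translating $X$, so we may take $c=0$.
  Put $h_0=\epsilon^2/8$, and let $m,n\geq N\log(4N/p)$.
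  With probability at least $1-p/4$ the set $X$ meets all $N$ caps.
  Then each unit vector is within distance $\arctan h_0\leq h_0$ of $X$, and \eqref{eq:h0} holds.
  Now apply Theorem~\ref{thm:main} with $p/2$ in place of $p$.
\end{proof}

\begin{rem}
  In \cite[Corollary~2.5]{JKR} this consequence is phrased as a running time for approximating the unweighted vertex barycenter.
  That formulation combines the theorem with a cost estimate for one linear program and with the assertion that the barycenter is near $c$.
  Those two ingredients are separate from the theorem, and we do not revisit them.
\end{rem}

\section{Conclusion and Outlook}

The sample size \eqref{eq:samples} comes from the single inequality $\EE\,e^W\leq1$, and the term $\sqrt{2h_0}$ comes from the identity $(1+h^2)-(1-h)^2=2h$.
The face structure of $D_Y(X)$ plays no role.
We only used that its points satisfy $\langle v,y\rangle\leq1$ for $y\in Y$, and that its support function is at least $1-h_0$ on the sphere.

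So the same proof covers the random polytope descriptors of \cite[Definition~2.1]{JKR}, where the maximum over $X$ is replaced by the $\ell$-th largest value.
It suffices to make that replacement in \eqref{eq:h0} as well and to assume $h_0\leq1$, since the descriptor then contains the ball of radius $1-h_0$ about the origin.
On the other hand, our argument does rely on sampling vertices through random objective vectors.
It would be interesting to have an equally short treatment of vertices drawn with equal probabilities.

\end{document}
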